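# NON-HAUSDORFF INTERVALS IN FAN'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1953 Fan proved a minimax theorem in which the strategy sets carry no linear structure. We quote it without his assumption that $X$ is Hausdorff.

THEOREM A (Fan [2]; in this form [8; Example 5.8]). *Let $X$ be a compact space and $Y$ a set. If $a\colon X\times Y\to\mathbf R$ is upper semicontinuous and concavelike in $x$, and convexlike in $y$, then*

$$(*)\qquad \sup_{x\in X}\inf_{y\in Y}a(x,y)=\inf_{y\in Y}\sup_{x\in X}a(x,y).$$

Another way of dispensing with linearity is topological. Wu [16] and Tuy [15] replaced segments by paths, and Stachó [14] replaced them by arbitrary connected sets, called intervals. This development led to the following result.

THEOREM B (Kindler–Trost [8; Corollary 5.2]). *Let $X$ and $Y$ be interval spaces, $X$ compact. If every $a(\cdot,y)$ is quasiconcave and upper semicontinuous, and every $a(x,\cdot)$ is quasiconvex and lower semicontinuous on each interval, then $(*)$ holds.*

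Kindler and Trost stress that no separation axiom is needed here [8; Remark 5.5]. They end by asking whether Theorem A follows from Theorem B by means of "intrinsic" interval structures on $X$ and $Y$ [8; Remark 5.9]. Kindler [6], [7], Komiya [9], [10] and Simons [13] later showed that conditions like Fan's imply certain substitutes for connectedness, and common generalizations of the two theorems were obtained in this way. In vector optimization, Makarov and Rachkovski [11] proved that the maximal points of a compact convex set form an arcwise connected set if the closed ordering cone admits a strictly positive continuous functional (see also [5], [12]). This yields paths when only countably many bounded payoff functions are involved.

We first answer the question of Kindler and Trost. In general the answer is no. It is yes if $Y$ is also compact and $a$ is lower semicontinuous in $y$. For separately continuous payoffs on compact spaces even paths are available. These results have short proofs and are collected in Section 3.

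Our main purpose is to show that for semicontinuous payoffs the intervals cannot be improved to paths or to Hausdorff continua. We construct a concave-convexlike game on compact Hausdorff spaces, upper semicontinuous in $x$ and lower semicontinuous in $y$, with two properties.

(i) No topology on $X$ for which the payoffs are upper semicontinuous is pathwise connected.

(ii) After deletion of the dominated strategies of Player 1, the game still satisfies the hypotheses of Theorems A and B, now on a compact $T_1$ space. But in every interval structure on that space for which the payoffs are upper semicontinuous, some interval is not a continuous image of any compact Hausdorff space.

Both statements concern all topologies compatible with the payoffs. They show that the generality of Theorem B is really used when it is applied to Fan's games.

## 2. Preliminaries

**2.1. Games.** A *game* is a triplet $\Gamma=(X,Y,a)$ with nonvoid sets $X,Y$ and $a\colon X\times Y\to\mathbf R$. We write $a_x=a(x,\cdot)$ and say that $x'$ *dominates* $x$ if $a_{x'}\ge a_x$ pointwise. The game is

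*concavelike*, if for all $x_1,x_2\in X$ and $\lambda\in[0,1]$ some $x_0\in X$ satisfies $a_{x_0}\ge\lambda a_{x_1}+(1-\lambda)a_{x_2}$,

*convexlike*, if the transposed game, with payoff $(y,x)\mapsto-a(x,y)$, is concavelike,

a *compact Fan game*, if it has both properties and there are compact topologies on $X$ and $Y$ for which all $a(\cdot,y)$ are upper and all $a(x,\cdot)$ are lower semicontinuous.

Compactness never includes the Hausdorff axiom.

**2.2. Interval spaces.** In an *interval space* a connected set $\langle x_1,x_2\rangle\supset\{x_1,x_2\}$ is assigned to each pair of points of a topological space. A function $f$ is *quasiconcave* if $f\ge\min\{f(x_1),f(x_2)\}$ on every $\langle x_1,x_2\rangle$, and *quasiconvex* if $-f$ is quasiconcave.

The *intrinsic topology* $\mathscr T_a$ of a game is the coarsest topology on $X$ for which all $a(\cdot,y)$ are upper semicontinuous. The *intrinsic intervals* are the sets

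$$\langle x_1,x_2\rangle_a=\{x\in X\colon a_x\ge a_{x_1}\wedge a_{x_2}\}.$$

On $Y$ both notions are defined through the transposed game. A map $h$ from a topological space into $X$ is called *semicontinuous* if all $a(h(\cdot),y)$ are upper semicontinuous, that is, if $h$ is continuous for $\mathscr T_a$.

REMARK 2.1. A $\mathscr T_a$-closed set which contains $x$ contains every strategy dominating $x$. Indeed, the sets $\{a(\cdot,y)\ge c\}$ have this property, and it passes to unions and intersections.

Let $X_0\subset X$ contain exactly one strategy for each maximal element of $\{a_x\colon x\in X\}$. We call $\Gamma_0=(X_0,Y,a)$ the *reduced game*.

REMARK 2.2. If $\Gamma$ is a compact Fan game, then every $x\in X$ is dominated by a point of $X_0$, and $\Gamma_0$ is a compact Fan game whose intrinsic topology on $X_0$ is $T_1$.

To see this, note that $\mathscr T_a$ is compact and that the sets $\{x'\colon a_{x'}\ge a_x\}$ are closed. So the first claim follows from Zorn's lemma, and it implies that $\Gamma_0$ is concavelike. By Remark 2.1 every nonvoid $\mathscr T_a$-closed set meets $X_0$, hence $X_0$ is compact. Finally, $\{x'\in X_0\colon a_{x'}\ge a_x\}=\{x\}$ for $x\in X_0$.

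**2.3. Measures.** For a compact Hausdorff space $S$ let $P(S)$ be the compact convex set of Radon probability measures on $S$, with the weak\* topology. We use the following standard facts (see [4]).

(M1) The map $\mu\mapsto\int g\,d\mu$ is lower semicontinuous for lower semicontinuous $g\colon S\to[0,\infty]$. The map $\mu\mapsto\mu(F)$ is upper semicontinuous for closed $F$.

(M2) Suppose that $\mu\in P(S)$ is carried by countably many disjoint Borel sets, on each of which a given map into a compact Hausdorff space is continuous. Then the image of $\mu$ under this map is a Radon measure.

(M3) A continuous surjection $S\to S'$ of compact Hausdorff spaces maps $P(S)$ onto $P(S')$.

(M4) A subset of $\mathbf R$ which is not Lebesgue null has outer density 1 at one of its points.

## 3. Construction of intervals

THEOREM 3.1. *Let $\Gamma$ be a game such that*

(a) *$(X,\mathscr T_a)$ is compact.*

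(b) *For all $x_1,x_2\in X$ there is an $x_0\in\langle x_1,x_2\rangle_a$ with $a(x_0,y)>\min\{a(x_1,y),a(x_2,y)\}$ whenever $a(x_1,y)\ne a(x_2,y)$.*

*Then all intrinsic intervals in $X$ are compact and connected for $\mathscr T_a$.*

Condition (b) is of the kind studied in [6] and [13]. It holds in every concavelike game.

PROOF. An intrinsic interval $J$ is closed, hence compact. Suppose that $J$ is the disjoint union of nonvoid closed sets $F_1,F_2$. Let $G$ be the set of all $g\in\mathbf R^Y$ for which $\{x\colon a_x\ge g\}$ meets both $F_1$ and $F_2$. Then $G\ne\emptyset$. For a nonvoid chain in $G$, compactness provides $x_i\in F_i$ such that $a_{x_1}\wedge a_{x_2}\in G$ is an upper bound. So $G$ has a maximal element $g$, necessarily of the form $g=a_{x_1}\wedge a_{x_2}$ with $x_i\in F_i$.

Choose $x_0$ by (b). Then $x_0\in J$, say $x_0\in F_1$, and maximality gives $a_{x_0}\wedge a_{x_2}=g$. By (b) this excludes $a(x_1,y)<a(x_2,y)$ for every $y$. Thus $x_1$ dominates $x_2$, and Remark 2.1 gives the contradiction $x_1\in F_2$. ∎

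COROLLARY 3.2. *A compact Fan game, endowed with the intrinsic topologies and intervals on $X$ and $Y$, satisfies the hypotheses of Theorem B.*

PROOF. Apply Theorem 3.1 to the game and to its transpose. The required semicontinuity, quasiconcavity and quasiconvexity hold by definition. ∎

Without compactness of $Y$ there may be no suitable interval structure at all.

EXAMPLE 3.3. Let $X=[0,1]$, $Y=\mathbf Q\cap[0,1]$ and $a(x,y)=y^2-2xy$. For $m=\lambda y_1+(1-\lambda)y_2$ we have

$$\lambda a(x,y_1)+(1-\lambda)a(x,y_2)=m^2-2xm+\lambda(1-\lambda)(y_1-y_2)^2.$$

If the last term vanishes, then $m\in Y$. Otherwise every $y_0\in Y$ close to $m$ satisfies the convexlike inequality. So Theorem A applies. But if $a(0,\cdot)$ and $a(1,\cdot)$ are lower semicontinuous for a topology on a set $J\subset Y$, then all sets $J\cap[0,c]$ and $J\cap[c,1]$ are closed. Taking $c$ irrational, we see that a connected $J$ has at most one point.

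For continuous payoffs the intervals can be chosen as paths of the kind used by Wu and Tuy.

PROPOSITION 3.4. *Let $\Gamma$ be concavelike, $X$ compact, and every $a(\cdot,y)$ continuous. Then any $x_1,x_2\in X$ are the endpoints of a semicontinuous map $h\colon[0,1]\to X$ for which all $a(h(\cdot),y)$ are quasiconcave.*

PROOF. 1. Fix a finite nonvoid $B\subset Y$ and an integer $n\ge2$. The set $A=\{a_x|_B\colon x\in X\}\subset\mathbf R^B$ is compact, and every point of its convex hull $C$ lies below a point of $A$. Choose $c\in\mathbf R^B$ above all of $C$. For $\varepsilon>0$ and $z\in C$ let $R(z)$ minimize

$$\|(z-u)^+\|^2+\varepsilon\|c-u\|^2,\qquad u\in C,$$

with the Euclidean norm. This expression is strictly convex in $u$, so $R$ is well defined and continuous. It is strictly decreasing in $u$ on $C$, so $R(z)\in A$. Comparison with $u=z$ gives $\|(z-R(z))^+\|^2\le\varepsilon\|c-z\|^2$.

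Put $u_0=a_{x_1}|_B$ and $u_n=a_{x_2}|_B$. By Brouwer's theorem the system $u_k=R\big((u_{k-1}+u_{k+1})/2\big)$, $0<k<n$, has a solution. Passing to a cluster point as $\varepsilon\to0$, we obtain $u_k\in A$ with $u_k\ge(u_{k-1}+u_{k+1})/2$.

2. By step 1 and Tychonoff's theorem there is a map $g_0\colon\mathbf Q\cap[0,1]\to X$ with $g_0(0)=x_1$ and $g_0(1)=x_2$ for which all $a(g_0(\cdot),y)$ are concave. These functions are bounded. So each agrees on $\mathbf Q\cap(0,1)$ with a continuous concave function on $[0,1]$ which is not smaller at 0 and 1.

For $t\in[0,1]$ let $g(t)$ be a cluster point of $(g_0(r_j))$, where $r_j\in\mathbf Q\cap(0,1)$ and $r_j\to t$. Then all $a(g(\cdot),y)$ are continuous and concave, $g(0)$ dominates $x_1$, and $g(1)$ dominates $x_2$. Define $h(t)=x_1$ for $t<1/3$, $h(t)=g(3t-1)$ for $1/3\le t\le2/3$, and $h(t)=x_2$ for $t>2/3$. ∎

## 4. A game of transfinite records

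In the game to be constructed, Player 1 chooses a number $s\in[0,1]$ together with a random well-ordered record whose last entry lies over $s$. Two strategies are averaged by mixing their records and appending an entry over the new mean. Player 2 pays for initial segments of the record, so appending never harms Player 1.

**4.1. Entries.** Put $\varphi(u)=\big|\sin\log|u|\big|$ for $u\ne0$. Let $D$ be the set $[0,1]\times[0,1]$. For $d=(s,r)\in D$ and $u\in[0,1]$ put

$$\bar d=s,\qquad \theta_u(d)=\begin{cases}\varphi(s-u),&s\ne u,\\ r,&s=u.\end{cases}$$

Give $D$ the coarsest topology for which $d\mapsto\bar d$ and all $\theta_u$ are continuous. This is a resolution in the sense of Fedorchuk [3]. The maps just named identify $D$ with the closed subset

$$\{(s,(r_u))\colon r_u=\varphi(s-u)\text{ for all }u\ne s\}$$

of $[0,1]\times[0,1]^{[0,1]}$. Hence $D$ is compact Hausdorff.

We write $D_s=\{s\}\times[0,1]$. A set $F\subset D$ is called *stable* if it is closed and if $(s,r)\in F$, $r>0$ implies $(s,1)\in F$. For instance, $D$, $\{(s,0)\}$ and $\{(s,1)\}$ are stable.

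**4.2. Records.** The letters $\alpha,\beta,\gamma$ denote countable ordinals. Let $\Omega=D^{\omega_1}$ with the product topology. For $w\in\Omega$ put

$$\Delta_\beta(w)=|\bar w_{\beta+1}-\bar w_\beta|,\qquad \tau(w)=\min\{\beta\colon\Delta_\beta(w)=0\},$$

with $\tau(w)=\omega_1$ if there is no such $\beta$. For $d\in D$ define $w*d\in\Omega$ by

$$(w*d)_\beta=w_\beta\quad(\beta\le\tau(w)),\qquad (w*d)_\beta=d\quad(\beta>\tau(w)).$$

If $\tau(w)<\omega_1$, then $v=w*d$ satisfies

$$(1)\qquad \tau(w)\le\tau(v)\le\tau(w)+1,\qquad \bar v_{\tau(v)}=\bar d.$$

For a family $\varepsilon=(\varepsilon_\beta)_{\beta<\alpha}$ of positive numbers and a Borel set $B\subset D$ let

$$E(\alpha,\varepsilon,B)=\{w\in\Omega\colon\Delta_\beta(w)\ge\varepsilon_\beta\text{ for all }\beta<\alpha,\ w_\alpha\in B\}.$$

Let $\mathscr E$ be the system of all such sets with stable $B$. Its members are closed.

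LEMMA 4.1. *For $E\in\mathscr E$ the set $\tilde E=\{(w,d)\colon w*d\in E\}$ is closed in $\Omega\times D$ and contains $E\times D$.*

PROOF. Let $E=E(\alpha,\varepsilon,F)$, and note that $\tau\ge\alpha$ on $E$. If $\tau(w)\ge\alpha$, then $w*d\in E$ is equivalent to $w\in E$. If $\tau(w)<\alpha$ and $w*d\in E$, then (1) gives $\alpha=\tau(w)+1$. Thus $\tilde E=E\times D$ unless $\alpha$ is a successor. For $\alpha=\gamma+1$, the set $\tilde E$ is the union of $E\times D$ and the closed set given by

$$\Delta_\beta(w)\ge\varepsilon_\beta\ \ (\beta<\gamma),\qquad \Delta_\gamma(w)=0,\qquad|\bar d-\bar w_\gamma|\ge\varepsilon_\gamma,\qquad d\in F.\qquad∎$$

**4.3. Crossings.** We restrict the laws of the records by inequalities modelled on Doob's upcrossing inequality [1]. Let $0<p<q<1$ be rational. An index $\beta$ is *low* for $w$ if $\bar w_\beta<p$, and *high* if $\bar w_\beta>q$. Consider finite increasing sequences of indices which are alternately low and high. Let $N^-_{pq}(w)$ be the supremum of the lengths of those which end with a low index, and 0 if there are none. Define $N^+_{pq}(w)$ in the same way for sequences ending with a high index. Both functions are lower semicontinuous.

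Let $M$ be the set of all $(s,\mu)\in[0,1]\times P(\Omega)$ such that, for all $p,q$ as above,

$$(2)\qquad\int N^-_{pq}\,d\mu\le\frac{p+q}{q-p},\qquad\int N^+_{pq}\,d\mu\le\frac{2s}{q-p}.$$

The set $M$ is convex, and it is compact by (M1). It contains $(\bar d,\mu_d)$ for every $d\in D$, where $\mu_d$ is the point mass at the constant record $(d,d,\dots)$.

LEMMA 4.2. a) *For every $\eta>0$ there is a constant $C_\eta<\infty$ such that*

$$\sum_{\beta<\omega_1}\mu(\Delta_\beta\ge\eta)\le C_\eta\quad\text{for all }(s,\mu)\in M.$$

b) *Let $(s,\mu)\in M$ and $\bar d=s$. Then $\tau$ is $\mu$-almost surely bounded by a countable ordinal, the image $\mu*d$ of $\mu$ under $w\mapsto w*d$ is a Radon measure, and $(s,\mu*d)\in M$.*

PROOF. a) Let $G_\beta^{pq}$ be the open set of records for which one of $\beta,\beta+1$ is low and the other is high. Suppose that $w$ lies in $n\ge1$ of these sets, for fixed $p,q$. Listed in increasing order, the indices involved change their type at least $n$ times. So they contain an alternating sequence of length $n+1$, and $N^-_{pq}(w)\ge n$. Hence $\sum_\beta\mu(G_\beta^{pq})\le(p+q)/(q-p)$.

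There are finitely many pairs $p,q$ such that every subinterval of $[0,1]$ of length at least $\eta$ contains one of the $[p,q]$ in its interior. Summation over these pairs proves a).

b) By a), $\mu(\Delta_\beta>0)=0$ for all but countably many $\beta$. So $\mu$ is carried by countably many of the Borel sets $\{\tau=\beta\}$. On each of them $w\mapsto w*d$ is continuous, and (M2) applies.

An alternating sequence for $w*d$ has at most one index beyond $\tau(w)$, and such an index comes last. Therefore $N^-_{pq}(w*d)\le N^-_{pq}(w)$ if $s\ge p$, and $N^+_{pq}(w*d)\le N^+_{pq}(w)$ if $s\le q$. In the remaining cases we remove the last index and obtain

$$\int N^-_{pq}\,d(\mu*d)\le1+\int N^+_{pq}\,d\mu\le1+\frac{2s}{q-p}\le\frac{p+q}{q-p}\qquad(s<p),$$

$$\int N^+_{pq}\,d(\mu*d)\le1+\int N^-_{pq}\,d\mu\le\frac{2q}{q-p}\le\frac{2s}{q-p}\qquad(s>q).$$

Thus (2) holds for $\mu*d$. ∎

**4.4. The game.** Let

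$$X=\{(d,\mu)\in D\times P(\Omega)\colon(\bar d,\mu)\in M\}.$$

For $x=(d,\mu)\in X$ put $s(x)=\bar d$ and $\nu_x=\mu*d$. By Lemma 4.2 and (1),

$$(3)\qquad(s(x),\nu_x)\in M,\qquad\nu_x\big(\tau=\alpha,\ \bar w_\alpha\ne s(x)\big)=0\quad\text{for all }\alpha.$$

Let $Y$ consist of all $y=(y_0,(y_E))\in[0,1]\times[0,1]^{\mathscr E}$ with $\sum_Ey_E\le1$, and define

$$a(x,y)=y_0s(x)+(1-y_0)(1-s(x))+\sum_{E\in\mathscr E}y_E\,\nu_x(E).$$

From now on $\Gamma$ denotes this game. By inserting points $y$ with at most one nonzero $y_E$, we read off two facts.

(4) A strategy $x'$ dominates $x$ iff $s(x')=s(x)$ and $\nu_{x'}(E)\ge\nu_x(E)$ for all $E\in\mathscr E$.

(5) For $\mathscr T_a$, the function $s$ is continuous and all functions $x\mapsto\nu_x(E)$, $E\in\mathscr E$, are upper semicontinuous.

PROPOSITION 4.3. *With the compact Hausdorff topologies which $X$ and $Y$ inherit from the products, $\Gamma$ is a compact Fan game. Moreover, $s(X_0)=[0,1]$.*

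PROOF. The set $Y$ is compact and convex. Each $a(x,\cdot)$ is affine, and it is lower semicontinuous as the supremum of its finite partial sums.

The set $X$ is closed in $D\times P(\Omega)$. We have $\nu_x(E)=(\mu\otimes\delta_d)(\tilde E)$, and $\mu\otimes\delta_d\in P(\Omega\times D)$ depends continuously on $x=(d,\mu)$. So $x\mapsto\nu_x(E)$ is upper semicontinuous by Lemma 4.1 and (M1). The series defining $a(\cdot,y)$ converges uniformly, hence $a(\cdot,y)$ is upper semicontinuous.

Given $x_1,x_2\in X$ and $\lambda\in[0,1]$, put

$$s_0=\lambda s(x_1)+(1-\lambda)s(x_2),\qquad\mu=\lambda\nu_{x_1}+(1-\lambda)\nu_{x_2}.$$

By (3) and the convexity of $M$, the point $x_0=((s_0,0),\mu)$ lies in $X$. Lemma 4.1 gives $\nu_{x_0}(E)\ge\mu(E)$ for all $E\in\mathscr E$. So $\Gamma$ is concavelike.

Finally, $s(X)=[0,1]$ because $(d,\mu_d)\in X$ for all $d$. The last claim now follows from Remark 2.2 and (4). ∎

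LEMMA 4.4. *If $x\in X_0$, then $\nu_x\big(E(\alpha,\varepsilon,B_u)\big)=0$ for all $\alpha$, $\varepsilon$ and $u\in[0,1]$, where $B_u=\{(u,r)\colon0<r<1\}$.*

PROOF. Let $x=(d,\mu)$. Define $\kappa\colon\Omega\to\Omega$ by changing the entry $w_\alpha$ into $(u,1)$ if $w_\alpha\in B_u$, and leaving everything else unchanged. By (M2) the image $\mu'$ of $\nu_x$ under $\kappa$ is Radon. Since $\kappa$ changes none of the numbers $\bar w_\beta$, (3) shows that $x'=(d,\mu')\in X$.

By the definition of stability, $\kappa(E)\subset E$ for every $E\in\mathscr E$. Hence $\nu_{x'}(E)\ge\mu'(E)\ge\nu_x(E)$. As $a_x$ is maximal, equality holds throughout. For $E=E(\alpha,\varepsilon,\{(u,1)\})$ we have $\mu'(E)=\nu_x(E)+\nu_x(E(\alpha,\varepsilon,B_u))$, and the assertion follows. ∎

## 5. Nonexistence of compact Hausdorff intervals

In the next two lemmas $T$ is a compact Hausdorff space and $h\colon T\to X$ is semicontinuous. We write $\sigma=s\circ h$ and $\nu_t=\nu_{h(t)}$, and we assume:

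(H) *$h(T)\subset X_0$, or $\sigma$ is injective.*

The first lemma says that an entry in a fixed place of the record can follow $\sigma$ only over a null set. Its diagonal argument resembles the known proof that the one-point compactification of $\mathbf Q$ is not a continuous image of a compact Hausdorff space.

LEMMA 5.1. *For all $\alpha$ and $\varepsilon$ the set*

$$\big\{\sigma(t)\colon t\in T,\ \nu_t\big(E(\alpha,\varepsilon,D_{\sigma(t)})\big)>0\big\}$$

*is Lebesgue null.*

PROOF. 1. Put $\rho_t(B)=\nu_t(E(\alpha,\varepsilon,B))$. Each $\rho_t$ is a Borel measure on $D$ of mass at most 1. By (5), $t\mapsto\rho_t(F)$ is upper semicontinuous for stable $F$. For $u\in\sigma(T)$ let

$$A(u)=\sup\{\rho_t(D_u)\colon\sigma(t)=u\}.$$

Suppose that the assertion fails. Then there is a rational $c>0$ for which $S=\{u\colon c<A(u)<2c\}$ is not null. For every $u\in S$ choose $t(u)\in\sigma^{-1}(u)$ with $\rho_{t(u)}(D_u)>c$. By (M4), $S$ has outer density 1 at some $z\in S$.

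2. Consider the sets

$$T_0=\{t\in\sigma^{-1}(z)\colon\rho_t(\{(z,0)\})\ge c\},$$

$$T_+=\{t\in\sigma^{-1}(z)\colon\rho_t(D_z\setminus\{(z,0)\})\ge c\}.$$

They are disjoint because $A(z)<2c$, and $T_0$ is closed. By (H), $T_+$ is closed as well. Indeed, if $\sigma$ is injective, then $T_+$ has at most one point. If $h(T)\subset X_0$, then Lemma 4.4 allows us to replace $D_z\setminus\{(z,0)\}$ by the stable set $\{(z,1)\}$. Since $T$ is compact Hausdorff, there are disjoint open sets $U_0\supset T_0$ and $U_+\supset T_+$.

3. Fix $j\in\mathbf N$. There is an interval $[b,b']$ with $0<b<b'$ on which $1/(2j)\le\varphi\le1/j$. The same bounds hold on every $e^{-n\pi}[b,b']$. By the choice of $z$, for all large $n$ there is a point $u_n\in S$ with $u_n-z\in e^{-n\pi}[b,b']$.

Let $t$ be a cluster point of $(t(u_n))$. Then $\sigma(t)=z$. For every $\delta>0$ the stable set

$$F_\delta=\{d\in D\colon|\bar d-z|\le\delta,\ \theta_z(d)\ge1/(2j)\}$$

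contains $D_{u_n}$ for large $n$. Hence $\rho_t(F_\delta)\ge c$. Letting $\delta\to0$, we obtain $\rho_t(\{z\}\times[1/(2j),1])\ge c$, so $t\in T_+$. Consequently $t(u_n)\in U_+$ for infinitely many $n$. We can therefore choose $z_j\in S$ with

$$0<z_j-z<1/j,\qquad\varphi(z_j-z)\le1/j,\qquad t(z_j)\in U_+.$$

4. Let $t^*$ be a cluster point of $(t(z_j))$. Then $\sigma(t^*)=z$ and $t^*\notin U_0$. For $k\in\mathbf N$ put

$$F^k=\{(z,0)\}\cup\bigcup_{j\ge k}D_{z_j}.$$

This is the preimage of the compact plane set $\{(z,0)\}\cup\{(z_j,\varphi(z_j-z))\colon j\ge k\}$ under $d\mapsto(\bar d,\theta_z(d))$. So $F^k$ is closed, and it is then clearly stable. It follows that $\rho_{t^*}(F^k)\ge c$ for all $k$. The sets $F^k$ decrease to $\{(z,0)\}$. Hence $t^*\in T_0\subset U_0$, a contradiction. ∎

If $\sigma(T)$ had positive measure, Lemma 5.1 would prevent almost all records from ending at any given countable ordinal. The crossing inequalities rule this out.

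LEMMA 5.2. *The set $\sigma(T)$ is Lebesgue null.*

PROOF. 1. Suppose that the compact set $\sigma(T)$ has positive measure. By (M3) there is an $m\in P(T)$ whose image under $\sigma$ is normalized Lebesgue measure on $\sigma(T)$. We complete $m$, so that preimages of Lebesgue null sets are $m$-null. By transfinite induction we prove the following for every $\alpha<\omega_1$.

$(\mathrm i_\alpha)$ We have $\nu_t(\Delta_\alpha=0)=0$ for $m$-almost all $t$.

$(\mathrm{ii}_\alpha)$ For every $\eta>0$ the function $t\mapsto\nu_t(\Delta_\alpha\ge\eta)$ is $m$-measurable.

2. Assume both statements for all $\beta<\alpha$. By dominated convergence, $\int\nu_t(\Delta_\beta<\eta)\,dm\to0$ as $\eta\to0$, for each $\beta<\alpha$. Since $\alpha$ is countable, we can choose for every $n\in\mathbf N$ a positive family $\varepsilon^n=(\varepsilon^n_\beta)_{\beta<\alpha}$ such that the measurable function

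$$r_n(t)=\sum_{\beta<\alpha}\nu_t(\Delta_\beta<\varepsilon^n_\beta)$$

has integral less than $1/n$. (For $\alpha=0$ the sum is empty.) Then $\inf_nr_n=0$ almost everywhere.

A record with $\Delta_\alpha=0$ and $\Delta_\beta\ge\varepsilon^n_\beta$ for all $\beta<\alpha$ has $\tau=\alpha$. So (3) yields

$$\nu_t(\Delta_\alpha=0)\le\nu_t\big(E(\alpha,\varepsilon^n,D_{\sigma(t)})\big)+r_n(t).$$

By Lemma 5.1 the first term on the right vanishes almost everywhere. This proves $(\mathrm i_\alpha)$.

Now extend $\varepsilon^n$ by $\varepsilon^n_\alpha=\eta$ and put $E_n=E(\alpha+1,\varepsilon^n,D)\in\mathscr E$. Then

$$\nu_t(E_n)\le\nu_t(\Delta_\alpha\ge\eta)\le\nu_t(E_n)+r_n(t).$$

Hence $\nu_t(\Delta_\alpha\ge\eta)=\sup_n\nu_t(E_n)$ almost everywhere. The functions $t\mapsto\nu_t(E_n)$ are upper semicontinuous, and $(\mathrm{ii}_\alpha)$ follows.

3. For every $\alpha<\omega_1$ there is now an $n\in\mathbf N$ with $\int\nu_t(\Delta_\alpha\ge1/n)\,dm\ge1/2$. One and the same $n$ serves for infinitely many $\alpha$. But by (3) and Lemma 4.2 a), any finite sum of these integrals is at most $C_{1/n}$. This is a contradiction. ∎

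We can now prove the main theorem.

THEOREM 5.3. *There is a compact Fan game $\Gamma=(X,Y,a)$ on compact Hausdorff spaces, with $0\le a\le2$, and a $\mathscr T_a$-continuous function $s\colon X\to[0,1]$ with $s(X_0)=[0,1]$, such that the following holds. Let $T$ be a compact Hausdorff space and $h\colon T\to X$ a semicontinuous map, and assume that*

(a) *$h(T)\subset X_0$, or*

(b) *$T$ is metrizable.*

*Then $s(h(T))$ is Lebesgue null. In particular, $s\circ h$ is constant if $T$ is connected.*

PROOF. Take the game of Section 4. In view of Proposition 4.3 and (5), only the assertion on $h$ remains. Case (a) is contained in Lemma 5.2.

In case (b), suppose that $\sigma(T)$ has positive measure, where $\sigma=s\circ h$. A continuous surjection of compact metrizable spaces has a Borel right inverse. By Lusin's theorem such an inverse of $\sigma$ is continuous on a compact set $K\subset\sigma(T)$ of positive measure. It maps $K$ onto a compact $T'\subset T$ on which $\sigma$ is injective, and $\sigma(T')=K$. This contradicts Lemma 5.2 for $h|_{T'}$. ∎

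COROLLARY 5.4. *The reduced game $\Gamma_0$ of Theorem 5.3 is a compact Fan game, and with its intrinsic structures it satisfies the hypotheses of Theorem B. However, let $Z$ be any interval space and $\psi\colon Z\to X_0$ a map which is semicontinuous on each interval. If $s(\psi(z_1))\ne s(\psi(z_2))$, then $\langle z_1,z_2\rangle$ is not a continuous image of a compact Hausdorff space.*

For $Z=X_0$ and $\psi$ the identity, this is statement (ii) of the introduction. The general form shows that duplicating strategies does not help.

PROOF. The first claim follows from Remark 2.2 and Corollary 3.2. Suppose that $g$ maps a compact Hausdorff space $T$ continuously onto $\langle z_1,z_2\rangle$. Then $h=\psi\circ g$ is semicontinuous. The set $s(h(T))=s(\psi(\langle z_1,z_2\rangle))$ is connected and contains two points, so it has positive measure. This contradicts Theorem 5.3 (a). ∎

COROLLARY 5.5. *In the game $\Gamma$ of Theorem 5.3, every topology on $X$ for which all $a(\cdot,y)$ are upper semicontinuous has at least $2^{\aleph_0}$ path components. In particular, it admits no Wu map in the sense of* [8].

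PROOF. By Theorem 5.3 (b) the function $s$ is constant along every path, and it takes all values in $[0,1]$. ∎

Thus continuity cannot be weakened to upper semicontinuity in Proposition 3.4, even under Fan's original Hausdorff assumption and even if quasiconcavity along the path is not required.

REMARK 5.6. The pointed spaces and two-point spaces used in [8; Examples 2.3.1 and 5.6] are not Hausdorff either. But they fail to be $T_1$, and their intervals are still continuous images of $[0,1]$. In Corollary 5.4 no strategy of Player 1 dominates another, the intrinsic topology on $X_0$ is $T_1$, and no compact Hausdorff parameter space suffices.

REMARK 5.7. Some assumption such as (a) or (b) is needed in Theorem 5.3. The compact Hausdorff space $D$ is connected, because it maps onto $[0,1]$ with connected fibres. The map $h(d)=(d,\mu_d)$ into $X$ is semicontinuous, and $s(h(D))=[0,1]$. So the following cases are not settled by our example.

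QUESTION 5.8. Let $X$ be compact Hausdorff, and let $a$ be concavelike and upper semicontinuous in $x$. Do any two strategies lie in a semicontinuous image of a Hausdorff continuum? If $X$ is metrizable, are they joined by a semicontinuous path?
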